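\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\begin{frontmatter}

\title{Learning stabilizing linear time-invariant controllers for discounted stochastic linear quadratic problems: sharp local rates by semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
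We determine how much data is needed to learn a stabilizing linear time-invariant (LTI) controller with nearly optimal discounted stochastic linear quadratic (SLQ) cost. The plant is stabilizable and detectable, and the noise is additive and Gaussian. The discount factor $r\in(0,1)$ is arbitrary, so the spectral radius $\rho_*$ of the closed loop under the Riccati gain may exceed one. One semidefinite program (SDP) built from $l$ one-step experiments, followed by a scalar search, gives a stabilizing LTI controller with high probability for large $l$. Its excess cost is $O(1/l)$ if $r\rho_*^4<1$, and $O(l^{1-1/\theta}(\log l)^{2(\nu-1)/\theta})$ otherwise. Here $\theta=2\log\rho_*/\log(1/r)$, $\nu$ is the size of the largest dominant Jordan block of that closed loop, and the constants depend on the plant. For positive definite noise covariance and under a mild nondegeneracy condition, we prove a matching local minimax lower bound. It covers LTI controllers of every order and all adaptive experiments of fixed length and bounded average input power.
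\end{abstract}
\end{frontmatter}

\section{Introduction}

Reinforcement learning (RL) designs controllers from observed transitions, and it usually measures their quality by a discounted cost \cite{sutton}. In control applications the learned controller must also stabilize the plant. The linear quadratic regulator (LQR) is the basic setting in which these two demands can be compared, and it has long served as a test case for Q-learning \cite{bradtke}.

One line of work learns the Q-function of the LQR through convex duality \cite{leehu,farjadnasab}. Guo, Jiang and Zhang \cite{guo} carried this approach to the discounted stochastic linear quadratic (SLQ) problem. Their main result \cite[Theorem 3]{guo} states that a single semidefinite program (SDP), formed from $l$ short experiments and without an initial stabilizing gain, approximates the optimal gain. It gives no error bound, its constraint uses the noise covariance, and it assumes that the discount factor $r$ is close to one. The one-shot design of Esmzad and Modares \cite{esmzad} has stability and suboptimality guarantees, but it also needs a lower bound on $r$.

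For the undiscounted LQR, finite-sample guarantees were obtained by robust synthesis in \cite{dean}. Certainty equivalence has excess cost of order $1/l$ \cite{mania,simchowitz}, and this order is optimal \cite{wagenmaker,leelimits}. These analyses can be applied to the scaled plant $(\sqrt rA,\sqrt rB)$. They then control the discounted cost, but they only place the closed-loop poles in the disc of radius $1/\sqrt r$. Indeed, the discounted Riccati gain itself can be destabilizing \cite{postoyan,zanon}. Imposing stability gives an $H_2$ problem with a pole constraint, of the kind studied in \cite{wang}. For a known plant, de Brusse et al.\ \cite{debrusse} construct stabilizing static gains for the discounted problem. They name three further questions: the size of the loss in cost, the use of controllers more general than static gains (a suggestion they credit to L.~Mirkin), and learning.

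This paper determines the local minimax rate for learning a stabilizing linear time-invariant (LTI) controller, for every $r\in(0,1)$. Consider a stabilizable and detectable plant with additive Gaussian noise. Let $\rho_*<1/\sqrt r$ be the spectral radius of the closed loop under the Riccati gain, and let $\nu$ be the size of its largest Jordan block with eigenvalue of modulus $\rho_*$. For a failure probability $\delta\le1/20$, put $s=l/\log(1/\delta)$ and
\begin{equation}\label{psi}
\psi(s)\triangleq
\begin{cases}
0,&\rho_*\le1,\\
s^{1-1/\theta}(\log s)^{2(\nu-1)/\theta},&\rho_*>1,
\end{cases}
\qquad
\theta\triangleq\frac{2\log\rho_*}{\log(1/r)}\quad(\rho_*>1).
\end{equation}
For large $s$, and up to constants depending on the plant, the results are as follows.
\begin{itemize}
\item One SDP and a scalar search give, with probability at least $1-\delta$, a stabilizing LTI controller whose cost exceeds the unconstrained optimum by $O(1/s+\psi(s))$ (Theorem~\ref{th:upper}). The controller is a static gain when $\rho_*<1$, and has order $O(\log s)$ in general.
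\item The method uses experiments of length one. It needs neither the noise covariance nor a stabilizing gain, and its only parameters are $\delta$ and the probing covariance.
\item The rate $1/s+\psi(s)$ is locally minimax optimal, including the logarithmic factor and the dependence on $\delta$ (Theorem~\ref{th:lower}). The lower bound assumes positive definite noise covariance and a nondegeneracy condition which is automatic when $\rho_*\ge1$. It covers LTI controllers of any order and adaptive experiments of fixed length and bounded average input power.
\item Consequently, there is a threshold at $r\rho_*^4=1$. Below it, stability costs nothing to leading order, even if the Riccati gain is destabilizing. Above it, the familiar rate $1/l$ cannot be attained in this class.
\end{itemize}
To our knowledge, the rate $\psi$ and the threshold are new. For $\rho_*<1$ our bounds reduce to the known rate of certainty equivalence.

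Section 2 states the problem. Section 3 treats a given nominal model and proves both sides of a trade-off between discounted cost and robustness. Section 4 gives the model-free algorithm and shows that its rate is optimal. Section 5 works out two examples, and Section 6 concludes.

\emph{Notation.} $\|M\|$, $\|M\|_F$ and $\rho(M)$ are the spectral norm, the Frobenius norm and the spectral radius. $\mathcal S^n$ is the set of symmetric $n\times n$ matrices, $\oplus$ is the direct sum, and $\col$ stacks its arguments. For a gain $L$ we write $\bar L=\col(I_n,L)$. We set $\log^+x=\max(\log x,0)$. The letters $c,C,s_0$ denote positive constants which may change from line to line. They may depend on the reference plant, the cost and the fixed parameters of the noise and the experiments, but never on $l$, $\delta$ or the controller. We write $x\asymp y$ if $cy\le x\le Cy$.

\section{Problem formulation and preliminaries}

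Consider the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+w_k=Gz_k+w_k,\qquad G\triangleq[A\ \ B],\quad z_k\triangleq\col(x_k,u_k),
\end{equation}
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. We call $G$ the plant. The weight $W=Q\oplus R$, with $Q\succeq0$ and $R\succ0$, and the discount factor $r\in(0,1)$ are given. The first assumption is in force throughout.

\begin{assumption}\label{A1}
The vectors $x_0,w_0,w_1,\dots$ are independent, $x_0\sim\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$, and $w_k\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq0$.
\end{assumption}

\begin{assumption}\label{A2}
$(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable.
\end{assumption}

These are Assumptions 1 and 2 of \cite{guo}. The letter $G$ always denotes a fixed reference plant satisfying Assumption~\ref{A2}. Other plants are written $G'=[A'\ B']$ or $\hat G=[\hat A\ \hat B]$.

\begin{definition}\label{def:ctrl}
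A controller $\cK$ of order $q\ge0$ is an LTI system
\[
\xi_{k+1}=A_c\xi_k+B_cx_k,\qquad u_k=C_c\xi_k+D_cx_k,\qquad \xi_0=0\in\mathbb R^q .
\]
It is \emph{admissible} for $G$ if $\rho(\cA)<1$, where
\[
\cA=\begin{bmatrix}A+BD_c&BC_c\\B_c&A_c\end{bmatrix}.
\]
\end{definition}

An admissible controller makes the closed loop mean square stable. For $q=0$ we recover the stabilizing gains of \cite{guo}. The cost is
\[
J(\cK,G)\triangleq\sum_{k=0}^\infty r^k\,\E\,z_k^\top Wz_k .
\]

\begin{lemma}\label{lem:dare}
For $\gamma\in(0,1]$, the Riccati equation
\begin{equation}\label{dare}
P=Q+\gamma A^\top PA-\gamma^2A^\top PB(R+\gamma B^\top PB)^{-1}B^\top PA
\end{equation}
has a unique solution $P_\gamma\succeq0$. Let $H_\gamma=W+\gamma G^\top P_\gamma G$ be the matrix of the optimal Q-function, and let $L_\gamma=-H_{\gamma,22}^{-1}H_{\gamma,12}^\top$. Then $\sqrt\gamma\,\rho(A+BL_\gamma)<1$ and
\begin{equation}\label{square}
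H_\gamma-P_\gamma\oplus0=[-L_\gamma\ \ I_m]^\top H_{\gamma,22}[-L_\gamma\ \ I_m].
\end{equation}
Assumption~\ref{A2} holds in a neighborhood of $G$, where $P_\gamma$ and $L_\gamma$ are smooth functions of the plant.
\end{lemma}
\begin{proof}
By the Hautus test, $\sqrt\gamma\,G$ satisfies Assumption~\ref{A2}. Existence, uniqueness and the spectral bound are therefore the standard Riccati theorem \cite{lancaster}, and \eqref{square} is a rearrangement of \eqref{dare}. Stabilizability and detectability are open conditions. The derivative in $P$ of the difference of the two sides of \eqref{dare} is the invertible map $X\mapsto X-\gamma(A+BL_\gamma)^\top X(A+BL_\gamma)$. The implicit function theorem gives a smooth branch of solutions. Each of them solves a stable Lyapunov equation with positive semidefinite forcing, and so is the positive semidefinite solution.
\end{proof}

Write $P^*=P_r$, $H^*=H_r$, $L^*=L_r$, $A_*=A+BL^*$ and $\rho_*=\rho(A_*)$. The quantities $\nu$, $\theta$ and $\psi$ in \eqref{psi} refer to $A_*$. Note that $0<\theta<1$ when $\rho_*>1$, and that $\theta<1/2$ is then equivalent to $r\rho_*^4<1$. Put
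\[
\Omega\triangleq\Sigma_0+\mu_0\mu_0^\top+\frac r{1-r}\Sigma,\qquad J^*(G)\triangleq\tr(P^*\Omega).
\]
This is the optimal cost when stability is not required. The \emph{excess cost} is $\cE(\cK,G)\triangleq J(\cK,G)-J^*(G)$ if $\cK$ is admissible for $G$. It is $+\infty$ if $\cK$ is not admissible, or if an algorithm returns no controller.

\begin{problem}[SLQ learning problem]\label{p1}
From $l$ experiments on an unknown plant, find a controller whose excess cost is as small as possible with probability at least $1-\delta$.
\end{problem}

A learned controller is always evaluated on a fresh run of the plant. To measure the difficulty of Problem~\ref{p1} at $G$, we let the unknown plant range over
\[
\mathbb B_s\triangleq\{G':\|G'-G\|\le s^{-1/2}\},\qquad s=\frac{l}{\log(1/\delta)},\qquad 0<\delta\le\frac1{20}.
\]

The function $\psi$ will arise from the following computation. For $\rho_*\ge1$, let $\omega_j\triangleq(j+1)^{\nu-1}\rho_*^j$, so that $\rho_*\le\omega_{j+1}/\omega_j\le2^{\nu-1}\rho_*$. If $\rho_*>1$ and $s$ is large, then
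\begin{equation}\label{omega}
\omega_h\asymp\sqrt s\quad\Longrightarrow\quad r^h\omega_h^2\asymp\psi(s).
\end{equation}
Indeed, the hypothesis gives $h\asymp\log s$ and $\rho_*^h\asymp\sqrt s\,(\log s)^{1-\nu}$, while $r^h=(\rho_*^h)^{-2/\theta}$.

\section{Model-based design of stabilizing SLQ control via SDP}

Section 3.1 expresses the excess cost as a norm and recalls the SDP for the Q-function. Section 3.2 builds a controller which tolerates a given model error. Section 3.3 shows that this tolerance cannot be obtained at a smaller order of cost.

\subsection{Problem reformulation}

For a controller $\cK$, let $\Phi_k$ and $V_k$ be the matrices mapping $x_0$ to $x_k$ and to $v_k\triangleq u_k-L^*x_k$ in the noise-free closed loop. Set $\Phi(\zeta)=\sum_k\Phi_k\zeta^k$ and $V(\zeta)=\sum_kV_k\zeta^k$. Thus $\Phi(\zeta)$ is the leading $n\times n$ block of $(I-\zeta\cA)^{-1}$. The next proposition is the usual completion of squares.

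\begin{proposition}\label{prop:gap}
If $\sqrt r\rho(\cA)<1$, then
\begin{align}
J(\cK,G)-J^*(G)&=\sum_{k\ge0}r^k\tr(H^*_{22}V_k\Omega V_k^\top),\label{gap}\\
\Phi(\zeta)&=(I-\zeta A_*)^{-1}\bigl(I+\zeta BV(\zeta)\bigr),\qquad|\zeta|\le\sqrt r.\label{PhiV}
\end{align}
\end{proposition}
\begin{proof}
By \eqref{sys} and \eqref{square},
\[
\E z_k^\top Wz_k=\E v_k^\top H^*_{22}v_k+\E x_k^\top P^*x_k-r\E x_{k+1}^\top P^*x_{k+1}+r\tr(P^*\Sigma).
\]
Multiply by $r^k$ and sum. Since $r^k\E\|x_k\|^2\to0$, this gives $J-J^*=\sum_kr^k\E v_k^\top H^*_{22}v_k$. Substituting $v_k=V_kx_0+\sum_{j<k}V_{k-1-j}w_j$ yields \eqref{gap}. Equation \eqref{PhiV} follows from $\Phi_0=I$ and $\Phi_{k+1}=A_*\Phi_k+BV_k$.
\end{proof}

By Parseval's identity, the square root of \eqref{gap} is a norm of $V$ equivalent to its $L^2$ norm on the circle $|\zeta|=\sqrt r$. Keeping only the term $k=0$ gives
\begin{equation}\label{first}
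\cE(\cK,G)\ge\lambda_{\min}(R)\lambda_{\min}(\Sigma_0)\|D_c-L^*\|_F^2 .
\end{equation}
If $\rho_*>1$, no gain near $L^*$ is stabilizing. By \eqref{first}, the excess cost of static gains is then bounded away from zero. This is why Definition~\ref{def:ctrl} allows memory.

Our design uses the Q-functions for the two discount factors $r$ and $1$.

\begin{problem}\label{p2}
SDP in $F_\gamma\in\mathcal S^{n+m}$ and $M_\gamma\in\mathcal S^n$, $\gamma\in\{r,1\}$:
\begin{align*}
\max\ &\tr(M_r+M_1)\\
\text{s.t. }&F_\gamma=W+\gamma G^\top M_\gamma G,\qquad F_\gamma\succeq M_\gamma\oplus0,\qquad\gamma\in\{r,1\}.
\end{align*}
\end{problem}

The next statement is the classical maximality of the Riccati solution; compare \cite{farjadnasab} and \cite[Theorem 2]{guo}.

\begin{proposition}\label{prop:sdp}
The unique optimal point of Problem~\ref{p2} is $F_\gamma=H_\gamma$, $M_\gamma=P_\gamma$.
\end{proposition}
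\begin{proof}
This point is feasible by \eqref{square}. For any feasible point and any gain $L$, congruence with $\bar L$ gives
\begin{equation}\label{sub}
M_\gamma\preceq\bar L^\top W\bar L+\gamma(A+BL)^\top M_\gamma(A+BL).
\end{equation}
For $L=L_\gamma$, the matrix $P_\gamma$ satisfies \eqref{sub} with equality. Subtracting and iterating gives $M_\gamma\preceq P_\gamma$. Equality of the traces then forces $M_\gamma=P_\gamma$, which determines $F_\gamma$.
\end{proof}

\subsection{Model-based design with a robustness margin}

Let $\hat G$ be a nominal plant and let $L,K$ be two gains. Put $\Lambda=\hat A+\hat BL$ and $\Theta=\hat A+\hat BK$, and assume $\rho(\Theta)<1$. For an integer $h\ge1$, define the controller $\cK_h$ by
\begin{equation}\label{ctrl}
\begin{aligned}
d_k&=x_k-b_k-\sum_{j=1}^{h-1}\Lambda^jd_{k-j},\\
u_k&=L(x_k-b_k)+Kb_k,\\
b_{k+1}&=\Theta b_k+\Lambda^hd_{k+1-h}.
\end{aligned}
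\end{equation}
Its state $\col(d_{k-1},\dots,d_{k-h+1},b_k)$ starts at zero and has dimension $nh$. The signal $d_k$ estimates the latest disturbance. The effect of each disturbance is handled by $L$ for $h$ steps and by $K$ afterwards. This is a disturbance-feedback realization as used in system level synthesis \cite{sls}, and part (i) of Theorem~\ref{th:model} is the corresponding small gain argument \cite{sls,dean}. Define
\[
\Psi_h(\zeta)=\bar L\sum_{j=0}^{h-1}\zeta^j\Lambda^j+\zeta^h\bar K(I-\zeta\Theta)^{-1}\Lambda^h,\qquad
\Gamma_h=\max_{|\zeta|\le1}\|\Psi_h(\zeta)\|,\qquad \beta_h=r^{h/2}\|\Lambda^h\|.
\]
We also let $\cK_\infty$ be the static gain $L$, with $\Psi_\infty(\zeta)=\bar L(I-\zeta\Lambda)^{-1}$ and $\beta_\infty=0$. When $\rho(\Lambda)<1$, we define $\Gamma_\infty$ by the same formula as $\Gamma_h$.

\begin{theorem}\label{th:model}
Let $h\ge1$ be finite, or let $h=\infty$ and $\rho(\Lambda)<1$. Let $G'=\hat G+\Delta$ with $\|\Delta\|\Gamma_h<1$.
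\begin{itemize}
\item[(i)] $\cK_h$ is admissible for $G'$.
\item[(ii)] There are a neighborhood $\mathcal U$ of $G$ and a constant $C$, both independent of $h$, with the following property. If $\hat G,G'\in\mathcal U$, $L=L_r(\hat G)$ and $K=L_1(\hat G)$, then
\[
\sqrt{\cE(\cK_h,G')}\le\sqrt{J(L,G')-J^*(G')}+C\beta_h,\qquad J(L,G')-J^*(G')\le C\|\Delta\|^2 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $h$ be finite. From \eqref{ctrl},
\[
z_k=\bar L\sum_{j=0}^{h-1}\Lambda^jd_{k-j}+\bar Kb_k,\qquad
\hat Gz_k=\sum_{j=1}^{h-1}\Lambda^jd_{k+1-j}+b_{k+1}.
\]
Hence $d_{k+1}=x_{k+1}-\hat Gz_k=\Delta z_k+w_k$. The vector $\chi_k=\col(d_k,\dots,d_{k-h+1},b_k)$ is an invertible linear function of the closed-loop state. It satisfies
\[
\chi_{k+1}=(\cA_0+\mathcal B\Delta\mathcal C)\chi_k+\mathcal Bw_k,\qquad z_k=\mathcal C\chi_k,\qquad\chi_0=\mathcal Bx_0,
\]
where $\mathcal B=\col(I,0,\dots,0)$. The matrix $\cA_0$ is block triangular, and its diagonal blocks are a nilpotent shift and $\Theta$. Thus $\rho(\cA_0)<1$. The response to $d_0$ with $\Delta=0$ shows that $\mathcal C(I-\zeta\cA_0)^{-1}\mathcal B=\Psi_h(\zeta)$. For $h=\infty$ the same formulas hold with $\chi_k=x_k$, $\cA_0=\Lambda$, $\mathcal B=I$ and $\mathcal C=\bar L$. In both cases, for $|\zeta|\le1$,
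\[
\det\bigl(I-\zeta(\cA_0+\mathcal B\Delta\mathcal C)\bigr)=\det(I-\zeta\cA_0)\det\bigl(I-\zeta\Delta\Psi_h(\zeta)\bigr)\ne0 .
\]
This proves (i). It also shows that the generating function of the response from $x_0$ to $z_k$ is $\Psi_h(I-\zeta\Delta\Psi_h)^{-1}$.

(ii) Put $L'=L_r(G')$ and $\Lambda'=A'+B'L=\Lambda+\Delta\bar L$. By Lemma~\ref{lem:dare}, on a small enough ball $\mathcal U$ all the gains are bounded, $\|L-L'\|\le C\|\Delta\|$, and there is a fixed $\kappa<1$ with
\begin{equation}\label{decay}
r^{j/2}\|\Lambda^j\|+r^{j/2}\|(\Lambda')^j\|+\|\Theta^j\|\le C\kappa^j,\qquad j\ge0.
\end{equation}
On the circle $|\zeta|=\sqrt r$ we therefore have $\|\Psi_\infty\|\le C$. For finite $h$,
\[
\Psi_h-\Psi_\infty=\zeta^h\bigl[\bar K(I-\zeta\Theta)^{-1}-\bar L(I-\zeta\Lambda)^{-1}\bigr]\Lambda^h,
\]
so $\|\Psi_h-\Psi_\infty\|\le C\beta_h\le C$ there. After shrinking $\mathcal U$, we have $\|\Delta\Psi_h\|\le1/2$ on this circle for all $h\le\infty$.

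For the plant $G'$, the function $V$ of the controller $\cK_h$ is
\[
V^{(h)}=[-L'\ \ I]\,\Psi_h(I-\zeta\Delta\Psi_h)^{-1}.
\]
For $h=\infty$ this expression equals $(L-L')(I-\zeta\Lambda')^{-1}$. That is the function $V$ of the static gain $L$, whether or not $L$ is admissible. The bounds above give $\|V^{(\infty)}\|\le C\|\Delta\|$ and $\|V^{(h)}-V^{(\infty)}\|\le C\beta_h$ on $|\zeta|=\sqrt r$. Proposition~\ref{prop:gap} for $G'$ and the triangle inequality finish the proof.
\end{proof}

When $\rho_*>1$, a longer memory makes $\beta_h$ small but $\Gamma_h$ large. Algorithm~\ref{alg1} chooses the best memory that is certified for an error radius $\eta$.

\begin{algorithm}[htb]
\caption{Model-Based Stabilizing SDP Algorithm}\label{alg1}
\begin{algorithmic}[1]
\STATE Take a nominal plant $\hat G$, a radius $\eta\ge0$ and a number $s>0$.
\STATE Solve Problem~\ref{p2} for $\hat G$. Set $L=-F_{r,22}^{-1}F_{r,12}^\top$ and $K=-F_{1,22}^{-1}F_{1,12}^\top$. Return no controller unless these gains exist, $\sqrt r\rho(\Lambda)<1$ and $\rho(\Theta)<1$.
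\STATE Let $\bar h$ be the least $h\ge1$ with $\beta_h\le1/s$. Set $\cH=\{1\le h\le\bar h:\eta\Gamma_h<1\}$. Add $\infty$ to $\cH$ if $\rho(\Lambda)<1$ and $\eta\Gamma_\infty<1$.
\STATE If $\cH$ is empty, return no controller. Otherwise return $\cK_h$ for an $h\in\cH$ minimizing $\beta_h$, preferring $h=\infty$ in a tie.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:memory}
Fix $C_0>0$. Suppose that $\|\hat G-G\|\le C_0s^{-1/2}$, $\eta\le C_0s^{-1/2}$ and $s\ge s_0$. Then $\bar h\le C\log s$, and Algorithm~\ref{alg1} returns a controller $\cK_h$ with $\beta_h^2\le s^{-2}+C\psi(s)$. If $\rho_*<1$, then $h=\infty$. Here $s_0$ and $C$ may depend on $C_0$.
\end{proposition}
\begin{proof}
For large $s$ we have $\hat G\in\mathcal U$. By Proposition~\ref{prop:sdp}, Step 2 produces $L_r(\hat G)$ and $L_1(\hat G)$. Lemma~\ref{lem:dare} gives $\|\Lambda-A_*\|\le Cs^{-1/2}$, and \eqref{decay} gives $\bar h\le C\log s$. If $\rho_*<1$, then $\rho(\Lambda)<1$ and $\Gamma_\infty\le C$ for large $s$, so $\infty\in\cH$.

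Let $\rho_*\ge1$. The Jordan form gives $\|A_*^j\|\le C_1\omega_j$ for all $j\ge0$. We claim that
\begin{equation}\label{powers}
\|\Lambda^j\|\le2C_1\omega_j,\qquad0\le j\le\bar h .
\end{equation}
We have $\Lambda^j=A_*^j+\sum_{i<j}A_*^{j-1-i}(\Lambda-A_*)\Lambda^i$ and $\omega_{j-1-i}\omega_i\le(j+1)^{\nu-1}\omega_j$. If \eqref{powers} holds for all indices below $j$, it follows that
\[
\|\Lambda^j\|\le C_1\omega_j\bigl(1+2C_1(j+1)^\nu\|\Lambda-A_*\|\bigr).
\]
The last factor is at most $2$ for large $s$, because $(\log s)^\nu s^{-1/2}\to0$. This proves \eqref{powers} by induction.

By \eqref{decay} and \eqref{powers}, $\Gamma_h\le C\sum_{j\le h}\omega_j$ for $h\le\bar h$. If $\rho_*=1$, then $\Gamma_{\bar h}\le C(\log s)^\nu$. Hence $\bar h\in\cH$ for large $s$, and the minimum of $\beta_h$ is at most $1/s$.

If $\rho_*>1$, then $\eta\Gamma_h\le C_2s^{-1/2}\omega_h$ for $h\le\bar h$. Let $h^\circ$ be the largest integer with $C_2\omega_{h^\circ}<\sqrt s$. For large $s$ we have $h^\circ\ge1$, $\omega_{h^\circ}\asymp\sqrt s$ and $\min(h^\circ,\bar h)\in\cH$. If $\bar h\le h^\circ$, the minimum of $\beta_h$ is again at most $1/s$. Otherwise \eqref{powers} and \eqref{omega} give $\beta_{h^\circ}^2\le Cr^{h^\circ}\omega_{h^\circ}^2\le C\psi(s)$.
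\end{proof}

\subsection{The cost of a robustness margin}

The preceding results give tolerance to model errors of size $\tau$ at an excess cost $O(\tau^2+\psi(\tau^{-2}))$. We now show that the second term is necessary. A learned controller may fail with small probability, so it need not stabilize a whole ball of plants. We therefore assume only that it stabilizes half of a real line segment.

\begin{theorem}\label{th:tradeoff}
Let $\rho_*>1$. There are constants $c,\tau_0>0$ and an $n\times n$ matrix $E$, with one entry equal to $1$ and the others zero, such that the following holds for $0<\tau\le\tau_0$. Let $\cK$ be a controller of any order which is admissible for $[A+tE\ \ B]$ for all $t$ in a set $\mathcal T\subset[0,\tau]$ of Lebesgue measure $|\mathcal T|\ge\tau/2$. Then
\[
\cE(\cK,G)\ge c\,\psi(\tau^{-2}).
\]
\end{theorem}
\begin{proof}
We may assume that $\tau\le1$ and that $\cK$ is admissible for $G$. Put $\varepsilon=\cE(\cK,G)$. Choose an eigenvalue $\lambda$ of $A_*$ of modulus $\rho_*$ with a Jordan block of size $\nu$. The point $\zeta_0=1/\lambda$ satisfies $\sqrt r<|\zeta_0|<1$. Some entry $g(\zeta)$ of $(I-\zeta A_*)^{-1}$, say the entry $(i,j)$, has a pole of order $\nu$ at $\zeta_0$. Write $g=p_1/p$ with coprime polynomials. Then $p$ has a zero of order $\nu$ at $\zeta_0$, and $p_1(\zeta_0)\ne0$. Let $E=e_je_i^\top$, where $e_i,e_j$ are standard basis vectors. None of these choices depends on $\cK$.

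Let $\phi$ be the entry $(i,j)$ of $\Phi$, and set
\[
f\triangleq p\phi-p_1=p(\phi-g).
\]
Both $\phi$ and $f$ are analytic near the closed unit disc. We write $\langle y\rangle_a$ for the mean of a function $y$ over the circle $|\zeta|=a$.

\emph{Step 1: the circle $|\zeta|=\sqrt r$.} By \eqref{PhiV}, $f=p\,\zeta\,e_i^\top(I-\zeta A_*)^{-1}BVe_j$ on this circle. Equation \eqref{gap}, Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{inner}
\langle|f|\rangle_{\sqrt r}\le C\sqrt\varepsilon .
\end{equation}

\emph{Step 2: the unit circle.} Let $\cA_t$ be the closed-loop matrix for $[A+tE\ \ B]$. It is a rank-one perturbation of $\cA$, and
\[
\det(I-\zeta\cA_t)=\det(I-\zeta\cA)\,\bigl(1-t\zeta\phi(\zeta)\bigr).
\]
For $t\in\mathcal T$, the last factor has no zero in the closed unit disc and equals $1$ at the origin. Jensen's formula gives
\begin{equation}\label{jensen}
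\bigl\langle\log|1-t\zeta\phi(\zeta)|\bigr\rangle_1=0,\qquad t\in\mathcal T .
\end{equation}
Next, for every complex number $w$,
\begin{equation}\label{potential}
\frac1{|\mathcal T|}\int_{\mathcal T}\log|1-tw|\,dt\ge\log^+(\tau|w|)-\log(8e).
\end{equation}
If $\tau|w|\le1/2$, this holds because the integrand is at least $-\log2$. Otherwise use $|1-tw|\ge|w||t-t_0|$ with $t_0=\operatorname{Re}(1/w)$. Among sets of measure $|\mathcal T|$, the average of $\log|t-t_0|$ is least on the interval centered at $t_0$, where it equals $\log(|\mathcal T|/2)-1$. The left side of \eqref{potential} is thus at least $\log(\tau|w|)-\log(4e)$. Since $\tau|w|>1/2$, this proves \eqref{potential}.

Apply \eqref{potential} with $w=\zeta\phi(\zeta)$ and average over the unit circle. The integrand is bounded above, so the two integrals may be interchanged. By \eqref{jensen}, $\langle\log^+(\tau|\phi|)\rangle_1\le\log(8e)$. Since $|f|\le C(1+|\phi|)$ on the unit circle and $\tau\le1$, we obtain
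\begin{equation}\label{outer}
\langle\log^+(\tau|f|)\rangle_1\le C .
\end{equation}

\emph{Step 3: the annulus.} For an integer $h\ge1$, put
\[
f_h(\zeta)=\zeta^{-h}f(\zeta),\qquad\Pi_h=\max\{\tau^{-1},\,r^{-h/2}\sqrt\varepsilon\},\qquad y_h=\log^+(|f_h|/\Pi_h).
\]
The function $y_h$ is nonnegative, continuous and subharmonic near the annulus $\sqrt r\le|\zeta|\le1$. By \eqref{inner}, \eqref{outer} and $\log^+x\le x$, its means over both boundary circles are at most a constant $C$ independent of $h$. The circular mean $\langle y_h\rangle_a$ of a subharmonic function on an annulus is convex in $\log a$ \cite{hayman}. Hence $\langle y_h\rangle_a\le C$ for all $a\in[\sqrt r,1]$, and the area integral of $y_h$ over the annulus is at most $\pi C$.

Fix $a_0>0$ such that the disc $|\zeta-\zeta_0|\le2a_0$ lies in the annulus. The sub-mean value inequality on discs of radius $a_0$ gives $y_h\le C/a_0^2$ for $|\zeta-\zeta_0|\le a_0$. Thus $|f_h|\le C\Pi_h$ on this smaller disc, and Cauchy's estimate yields
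\begin{equation}\label{cauchy}
|f_h^{(\nu-1)}(\zeta_0)|\le C\Pi_h .
\end{equation}

\emph{Step 4: choice of $h$.} The function $p\phi$ vanishes to order at least $\nu$ at $\zeta_0$. Therefore
\[
f_h^{(\nu-1)}(\zeta_0)=-(\zeta^{-h}p_1)^{(\nu-1)}(\zeta_0),
\]
which does not depend on $\cK$. By Leibniz's rule, this is $\zeta_0^{-h}$ times a polynomial in $h$ of degree $\nu-1$, whose leading coefficient has modulus $\rho_*^{\nu-1}|p_1(\zeta_0)|>0$. Together with \eqref{cauchy}, this gives constants $C_3,h_0$ such that
\[
\omega_h\le C_3\max\{\tau^{-1},\,r^{-h/2}\sqrt\varepsilon\},\qquad h\ge h_0 .
\]
Take the least $h$ with $\omega_h>C_3/\tau$. For small $\tau$ we have $h\ge h_0$ and $\omega_h\asymp1/\tau$. The maximum must be attained by its second term, so $\varepsilon\ge r^h\omega_h^2/C_3^2$. Now apply \eqref{omega} with $s=\tau^{-2}$.
\end{proof}

\begin{remark}
Identity \eqref{jensen} is a form of Bode's sensitivity integral. Averaging Jensen's formula over a set of omitted values is a classical device of Frostman in value distribution theory \cite{nevanlinna}. Here it replaces the converse of the small gain theorem, which is not available for a measurable set of real perturbations.
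\end{remark}

\section{Model-free implementation and its optimality}

\subsection{Model-free SDP algorithm}

Let $G'$ be the unknown plant. We run $l$ independent experiments of length one. In each of them $x_0$ is drawn as in Assumption~\ref{A1}, and $u_0\sim\mathcal N(0,\Sigma_u)$ is an independent probing input with a fixed $\Sigma_u\succ0$. If longer experiments with this first input are available, their first transitions suffice. Define
\[
Z=[z_0^{(1)}\ \cdots\ z_0^{(l)}],\qquad Y=[x_1^{(1)}\ \cdots\ x_1^{(l)}],\qquad S=ZZ^\top,\qquad T=YZ^\top .
\]
Put $\bar n=n+m$ and $\alpha=\sqrt{2\log(4/\delta)}$, and assume that
\begin{equation}\label{lmin}
l>\bar n+(1+\alpha)^2 .
\end{equation}
Then $S\succ0$ almost surely.

\begin{problem}\label{p3}
SDP in $F_\gamma\in\mathcal S^{n+m}$ and $M_\gamma\in\mathcal S^n$, $\gamma\in\{r,1\}$:
\begin{align*}
\max\ &\tr(M_r+M_1)\\
\text{s.t. }&S(F_\gamma-W)S=\gamma T^\top M_\gamma T,\qquad F_\gamma\succeq M_\gamma\oplus0,\qquad\gamma\in\{r,1\}.
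\end{align*}
\end{problem}

The size of Problem~\ref{p3} does not depend on $l$, and $\Sigma$ does not appear in it. Congruence with $S^{-1}$ shows that it is Problem~\ref{p2} for the least squares estimate $\hat G=TS^{-1}$; sample moments are used in a similar way in \cite{zhao}. Thus ``model-free'' means here that nothing about the plant or $\Sigma$ is supplied to the algorithm. The error radius is also computed from the data:
\begin{equation}\label{eta}
\eta\triangleq\frac{(\sqrt n+\sqrt{\bar n}+\alpha)\,\|Y-\hat GZ\|}{(\sqrt{l-\bar n}-1-\alpha)\sqrt{\lambda_{\min}(S)}} .
\end{equation}

\begin{lemma}\label{lem:radius}
For every plant $G'$ and every $l$ satisfying \eqref{lmin}, we have $\|\hat G-G'\|\le\eta$ with probability at least $1-\delta/2$. If $s\ge s_0$, then \eqref{lmin} holds, and $\|\hat G-G'\|\le\eta\le Cs^{-1/2}$ with probability at least $1-\delta$. The constants do not depend on $G'$.
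\end{lemma}
\begin{proof}
We use the following bounds \cite[Theorem II.13]{davidson}. For an $a\times b$ matrix with independent standard normal entries and $a\ge b$, the largest singular value is at most $\sqrt a+\sqrt b+\alpha$, and the smallest is at least $\sqrt a-\sqrt b-\alpha$. Each bound fails with probability at most $e^{-\alpha^2/2}=\delta/4$.

Write $Y=G'Z+\Sigma^{1/2}\Xi$, where $\Xi$ is a standard Gaussian $n\times l$ matrix independent of $Z$. Condition on $Z$, and complete $U_1=Z^\top S^{-1/2}$ to an orthogonal matrix $[U_1\ U_2]$. Then $\Xi U_1$ and $\Xi U_2$ are standard Gaussian matrices, and
\[
\hat G-G'=\Sigma^{1/2}\Xi U_1S^{-1/2},\qquad Y-\hat GZ=\Sigma^{1/2}\Xi U_2U_2^\top .
\]
Let $v$ be a unit eigenvector for the largest eigenvalue of $\Sigma$. With probability at least $1-\delta/2$,
\[
\|\Xi U_1\|\le\sqrt n+\sqrt{\bar n}+\alpha,\qquad\|v^\top\Xi U_2\|\ge\sqrt{l-\bar n}-1-\alpha .
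\]
Since $\|Y-\hat GZ\|\ge\|\Sigma\|^{1/2}\|v^\top\Xi U_2\|$, these two inequalities give $\|\hat G-G'\|\le\eta$.

The matrix $S$ dominates the Gram matrix of the columns of $Z$ centered at their sample mean. The latter is Wishart with $l-1$ degrees of freedom and covariance $\Sigma_0\oplus\Sigma_u\succ0$. Hence, outside another event of probability at most $\delta/2$,
\[
\sqrt{\lambda_{\min}(S)}\ge c(\sqrt{l-1}-\sqrt{\bar n}-\alpha),\qquad\|Y-\hat GZ\|\le\|\Sigma\|^{1/2}(\sqrt l+\sqrt n+\alpha).
\]
Finally, $\delta\le1/20$ gives $l\ge s$ and $\alpha\le2\sqrt{l/s}$. For large $s$, condition \eqref{lmin} follows, and $\eta\le C(1+\alpha)/\sqrt l\le Cs^{-1/2}$.
\end{proof}

\begin{algorithm}[htb]
\caption{Model-Free Stabilizing SDP Algorithm}\label{alg2}
\begin{algorithmic}[1]
\STATE Choose $\delta\le1/20$ and $l$ satisfying \eqref{lmin}. Collect $Z$ and $Y$.
\STATE Compute $\hat G=TS^{-1}$, the radius $\eta$ in \eqref{eta}, and $s=l/\log(1/\delta)$.
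\STATE Run Algorithm~\ref{alg1}, solving its SDP in the form of Problem~\ref{p3}. Return its output $\hat\cK$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $r\in(0,1)$ and $0<\delta\le1/20$, and let Assumption~\ref{A1} hold.
\begin{itemize}
\item[(i)] For every plant $G'$ and every $l$ satisfying \eqref{lmin}, the probability that Algorithm~\ref{alg2} returns a controller which is not admissible for $G'$ is at most $\delta$.
\item[(ii)] Let $G$ satisfy Assumption~\ref{A2}. There are $s_0,C$ such that, for $s\ge s_0$ and every $G'\in\mathbb B_s$, with probability at least $1-\delta$ Algorithm~\ref{alg2} returns an admissible controller of order at most $C\log s$ with
\[
\cE(\hat\cK,G')\le C\bigl(1/s+\psi(s)\bigr).
\]
\item[(iii)] On the event in (ii), the gain $L$ obtained from Problem~\ref{p3} satisfies $\|L-L_r(G')\|\le Cs^{-1/2}$. If $\rho_*<1$, then $\hat\cK$ is this static gain. If $r\rho_*^4<1$, then $J(\hat\cK,G')\le J(L,G')+Cs^{-1-a}$ for a constant $a>0$.
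\end{itemize}
\end{theorem}
\begin{proof}
Any returned controller $\cK_h$ satisfies $\eta\Gamma_h<1$. Part (i) therefore follows from Lemma~\ref{lem:radius} and Theorem~\ref{th:model}(i).

For the other parts, work on the event $\|\hat G-G'\|\le\eta\le Cs^{-1/2}$. There $\|\hat G-G\|\le(C+1)s^{-1/2}$, so Proposition~\ref{prop:memory} applies. The algorithm returns a controller $\cK_h$ of order at most $n\bar h\le C\log s$, with $\beta_h^2\le s^{-2}+C\psi(s)$, and $h=\infty$ if $\rho_*<1$. For large $s$, both $\hat G$ and $G'$ lie in $\mathcal U$. By Theorem~\ref{th:model}, the controller is admissible and
\[
J(L,G')-J^*(G')\le C/s,\qquad J(\hat\cK,G')\le J(L,G')+C\bigl(s^{-1/2}\beta_h+\beta_h^2\bigr).
\]
This proves (ii). The bound on the gain follows from Lemma~\ref{lem:dare}. If $r\rho_*^4<1$, then either $\psi=0$ or $1-1/\theta<-1$. In both cases $\beta_h\le Cs^{-1/2-a}$ for some $a>0$, which completes (iii).
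\end{proof}

\begin{remark}
Taking $G'=G$ gives a guarantee at every fixed plant. The benchmark $J^*$ is at most the infimum over stabilizing static gains, which is the benchmark in \cite{guo}. If $\rho_*>1$ it is strictly smaller, by \eqref{first}. For large $s$, the learned controller then has a lower cost than every stabilizing static gain, with probability at least $1-\delta$. The computation consists of one SDP and $O(\log s)$ evaluations of $H_\infty$ norms. It does not use $\rho_*$, $\theta$ or $\nu$.
\end{remark}

\subsection{Optimality of the rate}

Fix an integer $N\ge1$ and a number $\bar u>0$. A \emph{learner} runs $l$ experiments of length $N$, each with a fresh initial state and fresh noise as in Assumption~\ref{A1}. Each input may depend measurably on all earlier observations and on internal randomness. We require only that, when the plant is $G$,
\[
\sum_{i=1}^l\sum_{k=0}^{N-1}\E_G\|u_k^{(i)}\|^2\le\bar u\,l .
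\]
The learner then returns a controller $\hat\cK$ of any finite order, or no controller. It may know $G$, $\mathbb B_s$ and $\Sigma$. Algorithm~\ref{alg2} is a learner with $N=1$ and $\bar u=\tr\Sigma_u$. We write $\Pb_{G'}$ for the law of the data and the output when the plant is $G'$.

As in lower bounds for learning to stabilize \cite{tsiamis,zeng}, the starting point is that one controller must serve plants which the data cannot distinguish.

\begin{lemma}\label{lem:change}
Let $\Sigma\succ0$ and $\delta\le1/20$. There is $c_0\in(0,1]$ such that, for every learner, every $G'$ with $\|G'-G\|\le c_0s^{-1/2}$ and every event $\mathcal F$,
\[
\Pb_{G'}(\mathcal F)\le\delta\quad\Longrightarrow\quad\Pb_G(\mathcal F)\le1/4 .
\]
\end{lemma}
\begin{proof}
Since $N$ is fixed, \eqref{sys} and the input constraint give $\sum_{i,k}\E_G\|z_k^{(i)}\|^2\le Cl$. By the chain rule for relative entropy,
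\[
\mathrm{KL}(\Pb_G\|\Pb_{G'})=\frac12\sum_{i,k}\E_G\|\Sigma^{-1/2}(G'-G)z_k^{(i)}\|^2\le Cc_0^2\log(1/\delta).
\]
Choose $c_0$ with $Cc_0^2\le1/60$. By the data processing inequality, the left side is at least $\Pb_G(\mathcal F)\log(1/\delta)-\log2$. Hence $\Pb_G(\mathcal F)\le1/60+\log2/\log20<1/4$.
\end{proof}

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{A1} and \ref{A2} hold, with $\Sigma\succ0$. There are $c,s_0>0$ such that the following statements hold for $0<\delta\le1/20$, $s\ge s_0$ and every learner.
\begin{itemize}
\item[(i)] Let $\rho_*>1$. Suppose that, for every $G'\in\mathbb B_s$, the learner returns a controller which is not admissible for $G'$ with $\Pb_{G'}$-probability at most $\delta$. Then
\[
\Pb_G\bigl(\cE(\hat\cK,G)\ge c\,\psi(s)\bigr)\ge1/2 .
\]
\item[(ii)] Let $P^*A_*\ne0$, which holds whenever $L^*\ne0$ or $\rho_*\ge1$. If $\varepsilon<\infty$ and $\Pb_{G'}(\cE(\hat\cK,G')\le\varepsilon)\ge1-\delta$ for every $G'\in\mathbb B_s$, then
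\[
\varepsilon\ge c\bigl(1/s+\psi(s)\bigr).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $\tau=c_0s^{-1/2}$.

(i) Take $E$ from Theorem~\ref{th:tradeoff}. For $t\in[0,\tau]$, let $\mathcal F_t$ be the event that a controller is returned and is not admissible for $[A+tE\ \ B]$. Lemma~\ref{lem:change} gives $\Pb_G(\mathcal F_t)\le1/4$. Admissibility is an open condition on $t$ and the controller matrices, so Fubini's theorem applies. It shows that the set of $t$ for which $\mathcal F_t$ occurs has expected measure at most $\tau/4$ under $\Pb_G$. By Markov's inequality, this measure is at most $\tau/2$ with probability at least $1/2$. On that event, either no controller is returned, or Theorem~\ref{th:tradeoff} applies. In both cases $\cE(\hat\cK,G)\ge c\psi(\tau^{-2})$, and $\psi(\tau^{-2})\asymp\psi(s)$.

(ii) We first check the sufficient conditions. The definition of $L^*$ and \eqref{dare} give $RL^*=-rB^\top P^*A_*$ and $P^*=Q+rA^\top P^*A_*$. If $P^*A_*=0$, then $L^*=0$, $A_*=A$, $P^*=Q$ and $QA=0$. Every eigenvector of $A$ with nonzero eigenvalue then lies in the kernel of $Q$, so detectability gives $\rho_*<1$.

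A learner as in (ii) satisfies the admissibility hypothesis of (i). Hence $\varepsilon\ge c\psi(s)$; this is trivial if $\rho_*\le1$. It remains to prove $\varepsilon\ge c/s$. We use the perturbation direction of Simchowitz and Foster \cite{simchowitz}. Choose $D\in\mathbb R^{n\times m}$ with $D^\top P^*A_*\ne0$ and $\|D[-L^*\ \ I]\|=1$, and put
\[
G(t)=G+tD[-L^*\ \ I],\quad B(t)=B+tD,\quad P(t)=P_r(G(t)),\quad L(t)=L_r(G(t)).
\]
The gain $L^*$ has the same closed-loop matrix $A_*$ for every $G(t)$. Apply \eqref{sub} to the plant $G(t)$, with $M_r=P(t)$ and $L=L^*$. Iterating it gives $P(t)\preceq P^*=P(0)$ for all small $t$ of either sign. Hence $\dot P(0)=0$. Differentiating the identity
\[
\bigl(R+rB(t)^\top P(t)B(t)\bigr)\bigl(L(t)-L^*\bigr)=-RL^*-rB(t)^\top P(t)A_*
\]
at $t=0$ yields $H^*_{22}\dot L(0)=-rD^\top P^*A_*\ne0$. Therefore $\|L(\tau)-L^*\|_F\ge c\tau$ for large $s$.

By Lemma~\ref{lem:change}, the event $\cE(\hat\cK,G(\tau))\le\varepsilon$ has $\Pb_G$-probability at least $3/4$. The event $\cE(\hat\cK,G)\le\varepsilon$ has $\Pb_G$-probability at least $19/20$. So some controller satisfies both inequalities. By \eqref{first}, its matrix $D_c$ is within $C\sqrt\varepsilon$ of both $L^*$ and $L(\tau)$. This gives $\varepsilon\ge c\tau^2$, as required.
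\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{th:lower}(ii), the upper and lower bounds match. Solving $1/s+\psi(s)=\varepsilon$ shows that the number of experiments corresponding to a small excess cost $\varepsilon$ is
\[
l\asymp\log\frac1\delta\times
\begin{cases}
\varepsilon^{-1},&r\rho_*^4<1,\\[2pt]
\varepsilon^{-\theta/(1-\theta)}\bigl(\log\frac1\varepsilon\bigr)^{2(\nu-1)/(1-\theta)},&r\rho_*^4\ge1 .
\end{cases}
\]
Part (i) is stronger than a minimax statement. A learner which is safe near $G$ pays $\psi(s)$ at $G$ itself, even if it was designed for that plant.
\end{remark}

\begin{remark}
The restriction to LTI controllers is essential in Theorem~\ref{th:lower}. A time-varying schedule can apply the learned gain $L$ until time $h$ and $K$ from then on. Both closed loops have spectral radius below $1/\sqrt r$, so the switch changes the discounted cost by an amount exponentially small in $h$. A suitable $h\asymp\log s$ therefore gives excess cost $O(1/s)$. Such a schedule abandons the discounted objective after the switch, whereas \eqref{ctrl} responds to a disturbance in the same way whenever it arrives.
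\end{remark}

\section{Examples}

The two examples below are computed exactly. In both we take $\Sigma\succ0$.

\subsection{Example 1: A scalar system}

Let $A=2$, $B=1$, $Q=1$, $R=8$ and $r=8/27$. Then $P^*=9$, $L^*=-1/2$ and $\rho_*=3/2$. Every sufficiently accurate estimate of $L^*$ destabilizes the plant. The stabilizing static gains are $-3<L<-1$, and
\[
\inf_{-3<L<-1}J(L,G)=\inf_{-3<L<-1}\frac{(1+8L^2)\,\Omega}{1-r(2+L)^2}=\frac{243}{19}\,\Omega,
\]
which is about $42\%$ above $J^*=9\Omega$. Here $\theta=2/3$ and $\nu=1$. Algorithm~\ref{alg2} closes this gap at the rate $s^{-1/2}$, which is optimal by Theorem~\ref{th:lower}. Accuracy $\varepsilon$ takes $l\asymp\varepsilon^{-2}\log(1/\delta)$ experiments.

Every exponent occurs for every discount factor. Given $r,\theta\in(0,1)$, put $\varrho=r^{-\theta/2}$ and choose
\[
\varrho<A<\frac1{r\varrho},\qquad B=1,\qquad Q=1-rA\varrho,\qquad R=\frac{r\varrho}{A-\varrho}.
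\]
Then $P^*=1$ solves \eqref{dare}, and $\rho_*=\varrho$. In particular, no fixed $r<1$ is close enough to one for all plants and weights.

\subsection{Example 2: A system with a Jordan block}

Let $r=8/27$ and
\[
A=\begin{bmatrix}2&1/9\\0&2\end{bmatrix},\qquad B=I_2,\qquad R=\frac89I_2,\qquad Q=I_2-\frac29A^\top A .
\]
Since $\|A\|^2\le(19/9)^2<9/2$, we have $Q\succ0$. Substitution in \eqref{dare} gives $P^*=I_2$ and $A_*=\frac34A$. Thus $\rho_*=3/2$ and $\theta=2/3$ as in Example 1, but now $\nu=2$. The optimal rate is $s^{-1/2}(\log s)^3$, and accuracy $\varepsilon$ takes $l\asymp\varepsilon^{-2}(\log\frac1\varepsilon)^6\log(1/\delta)$ experiments.

\section{Conclusion}

We have extended model-free SLQ design by SDP to every discount factor, with a finite-sample stability certificate and an explicit rate for the excess cost. For nondegenerate Gaussian problems and experiments of fixed length and bounded power, this rate is locally minimax optimal among LTI controllers. It equals $1/l$ below the threshold $r\rho_*^4=1$ and is polynomially slower above it. The dependence of the constants on the dimensions and the plant remains to be determined, as do the corresponding rates under multiplicative noise and output feedback.

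\begin{thebibliography}{99}
\bibitem{sutton} R. S. Sutton, A. G. Barto, Reinforcement Learning: An Introduction, 2nd ed., MIT Press, 2018.
\bibitem{bradtke} S. J. Bradtke, B. E. Ydstie, A. G. Barto, Adaptive linear quadratic control using policy iteration, in: American Control Conference, 1994.
\bibitem{leehu} D. Lee, J. Hu, Primal-dual Q-learning framework for LQR design, IEEE Trans. Automat. Control 64 (2019) 3756--3763.
\bibitem{farjadnasab} M. Farjadnasab, M. Babazadeh, Model-free LQR design by Q-function learning, Automatica 137 (2022) 110060.
\bibitem{guo} J. Guo, X. Jiang, W. Zhang, Model-free stochastic linear quadratic design by semidefinite programming, arXiv:2412.17230, 2024.
\bibitem{esmzad} R. Esmzad, H. Modares, Direct data-driven discounted infinite horizon linear quadratic regulator with robustness guarantees, arXiv:2409.10703, 2024.
\bibitem{dean} S. Dean, H. Mania, N. Matni, B. Recht, S. Tu, On the sample complexity of the linear quadratic regulator, Found. Comput. Math. 20 (2020) 633--679.
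\bibitem{mania} H. Mania, S. Tu, B. Recht, Certainty equivalence is efficient for linear quadratic control, in: Advances in Neural Information Processing Systems 32, 2019.
\bibitem{simchowitz} M. Simchowitz, D. J. Foster, Naive exploration is optimal for online LQR, in: International Conference on Machine Learning, 2020, pp. 8937--8948.
\bibitem{wagenmaker} A. Wagenmaker, M. Simchowitz, K. Jamieson, Task-optimal exploration in linear dynamical systems, in: International Conference on Machine Learning, 2021.
\bibitem{leelimits} B. D. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, N. Matni, The fundamental limitations of learning linear-quadratic regulators, arXiv:2303.15637, 2023.
\bibitem{postoyan} R. Postoyan, L. Bu\c{s}oniu, D. Ne\v{s}i\'c, J. Daafouz, Stability analysis of discrete-time infinite-horizon optimal control with discounted cost, IEEE Trans. Automat. Control 62 (2017) 2736--2749.
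\bibitem{zanon} M. Zanon, S. Gros, M. Palladino, Stability-constrained Markov decision processes using MPC, arXiv:2102.01383, 2021.
\bibitem{wang} Y. W. Wang, D. S. Bernstein, $H_2$ optimal control with an $\alpha$-shifted pole constraint, Internat. J. Control 58 (1993) 1201--1214.
\bibitem{debrusse} J. de Brusse, J. Daafouz, M. Granzotto, R. Postoyan, D. Ne\v{s}i\'c, Discounted LQR: stabilizing (near-)optimal state-feedback laws, arXiv:2508.19599, 2025.
\bibitem{lancaster} P. Lancaster, L. Rodman, Algebraic Riccati Equations, Oxford University Press, 1995.
\bibitem{sls} J. Anderson, J. C. Doyle, S. H. Low, N. Matni, System level synthesis, Annu. Rev. Control 47 (2019) 364--393.
\bibitem{hayman} W. K. Hayman, P. B. Kennedy, Subharmonic Functions, Vol. I, Academic Press, 1976.
\bibitem{nevanlinna} R. Nevanlinna, Analytic Functions, Springer, 1970.
\bibitem{zhao} F. Zhao, F. D\"orfler, A. Chiuso, K. You, Data-enabled policy optimization for direct adaptive learning of the LQR, arXiv:2401.14871, 2024.
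\bibitem{davidson} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317--366.
\bibitem{tsiamis} A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas, Learning to control linear systems can be hard, arXiv:2205.14035, 2022.
\bibitem{zeng} X. Zeng, Z. Liu, Z. Du, N. Ozay, M. Sznaier, On the hardness of learning to stabilize linear systems, arXiv:2311.11151, 2023.
\end{thebibliography}

\end{document}
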